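\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Transformed Krylov LDA Attains the Exact Minimax Error for the Spiked Model under Any Unknown Entrywise Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

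\begin{document}
\maketitle

\begin{abstract}
This paper studies $K$ Gaussian classes with a common spiked covariance matrix, when the dimension is proportional to the sample size and every entry is observed through an unknown channel. The channel is arbitrary: it may quantize, censor, delete or distort the entries, or add noise that has no moments. We determine the exact limiting minimax misclassification rate over all classifiers. It is given by a matrix Riccati equation and depends on the channel through one number. A polynomial-time rule, transformed Krylov LDA (TKLDA), attains it without knowing the channel, the spikes or their number. The spikes may have either sign and may lie below the detection threshold. Even for undistorted Gaussian data, TKLDA is strictly better than spectrally-corrected and regularized LDA outside an explicit exceptional set. With three classes it can be better than every continuous correction of the sample eigenvalues.
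\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) \cite{fisher} is a standard tool for classification and dimension reduction. It is often applied to data with about as many features as observations, such as genotypes, expression counts and images. The entries of such data tend to be discrete, skewed or incomplete, while their dependence is well described by a few latent directions.

Large-dimensional random matrix theory gives exact error rates in this regime. The problem is to assign $x\in\R^p$ to one of the classes $\Pi_0,\dots,\Pi_{K-1}$, with prior probabilities $\pi_k>0$, from $n_k$ labeled observations of each class. Given the sample means $\bar x_k$ and the pooled sample covariance $S$, Fisher's rule selects
\begin{equation}\label{eq:fisher}
\arg\min_k\ \big\{(x-\bar x_k)^TS^{+}(x-\bar x_k)-2\log\pi_k\big\},
\end{equation}
where $S^+$ is the pseudoinverse. When $p$ is comparable to $n=\sum_k n_k$, neither $S$ nor $\bar x_k$ is consistent, and the rule needs repair.

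Two lines of earlier work are relevant. The first modifies the spectrum of $S$. Ridge regularization is analyzed in \cite{dw,wj}, and general shrinkage in \cite{lolas}. Under the spiked model \cite{johnstone}, Sifaou, Kammoun and Alouini \cite{ska} optimize one weight for each outlying eigenvector (I-LDA). Li, Luo, Bai, Zhou and Pu \cite{li} introduce spectrally-corrected and regularized LDA (SRLDA), which also uses small spikes. They find its limiting error for two Gaussian classes with distinct supercritical spikes and $\lim p/n<1$, and they minimize this limit over two parameters and the intercept. A recent transfer-learning extension \cite{zflh} allows entries with four moments, for which it studies a Gaussian-calibrated substitute for the error. In these papers, optimality holds within a prescribed family of rules.

The second line concerns low-rank matrices observed through an entrywise channel. A known smooth channel acts through its Fisher information \cite{lkz,kxz}, and a suitable entrywise transform improves principal component analysis \cite{pwbm,feldman}. For additive noise, the transform can be learned \cite{mry}. Exact Bayes risks are known for low-rank estimation \cite{miolane} and for two Gaussian classes with identity covariance \cite{lm}. For discriminant analysis with missing or transformed entries, the guarantees in \cite{cz,mz} rest on sparsity.

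This paper finds the best error that \emph{any} classifier can reach in the spiked model, for any fixed number of classes and any entrywise channel. It also gives one rule that reaches this error for all channels at once (Theorem \ref{thm:main}). The rule learns a transform from the class labels, projects the transformed data on a Krylov space generated by the class means, and applies \eqref{eq:fisher} there. The model of \cite{li} is the case of two classes and no distortion.

Several of our tools are borrowed. Krylov projection underlies partial least squares \cite{helland}. Our linearization of the transformed data follows the idea of \cite{pwbm,mry,feldman}; we add a change of measure to handle negative spikes and nonsmooth channels. The lower bound uses the cavity method \cite{talagrand} and the device of revealing a few coordinates \cite{montanari}. The resulting equation has the form of Kalman's Riccati equation \cite{kalman}. For nonnegative spikes it is a Gaussian-prior form of the fixed-point equations of low-rank estimation \cite{lkz,miolane}.

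Section \ref{sec:2} sets out the model and the basic classifier. Section \ref{sec:3} gives its limiting error and the lower bound. Section \ref{sec:4} learns the transform and states the main theorem. Section \ref{sec:5} compares with spectral correction, Section \ref{sec:6} gives an example, and Section \ref{sec:7} concludes. The proofs are in the appendices.

\section{Multi-Class Classification and the Krylov Classifier}\label{sec:2}

The classes are sampled separately, so the $n_k$ are not random. The priors $\pi_k$ are known. An observation from $\Pi_k$ has a latent vector
\begin{equation}\label{eq:model}
g\sim N(\mu_k,\Sigma),\qquad \mu_k=Vm_k,\qquad \Sigma=I_p+V\Lambda V^T.
\end{equation}
Here $V\in\R^{p\times d}$ has orthonormal columns $v_j$ and rows $V_i^T$, $m_k\in\R^d$, and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_j>-1$. Some $\lambda_j$ may be zero, so the means need not lie in the span of the spikes. We observe
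\begin{equation}
x_i=h(g_i,\omega_i),\qquad i=1,\dots,p,
\end{equation}
where the $\omega_i$ are independent uniform variables, independent of $g$. The \emph{channel} $h:\R\times[0,1]\to\R$ is any measurable function. It acts on training and test data alike. The \emph{Gaussian channel} $h(g,\omega)=\sigma g$, $\sigma>0$, gives the model of \cite{li}. Scalar functions are applied to vectors and matrices entrywise.

Let $z\sim N(0,1)$ and $x_\circ=h(z,\omega)$. Define
\begin{equation}
s(x_\circ)=\E[z\mid x_\circ],\qquad \rho=\E\,s(x_\circ)^2\in[0,1],\qquad \beta(\varphi)=\operatorname{Corr}\big(z,\varphi(x_\circ)\big).
\end{equation}
Then $\beta(\varphi)^2\le\rho$, with equality for $\varphi=s$ if $\rho>0$. An injective distortion has $\rho=1$. Keeping only signs gives $\rho=2/\pi$. Keeping each entry with probability $\alpha$, and recording $0$ otherwise, gives $\rho=\alpha$. For additive noise of any law, $\rho$ is the Fisher information for location of $x_\circ$.

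We split the training sample. Each of four blocks $\cB_1,\dots,\cB_4$ receives $n_*=\lceil n^{3/4}\rceil$ observations of every class. The rest, which is almost the whole sample, forms $\cB_0$. For a transform $\varphi$, let $\bar y_k$ and $S_\varphi$ be the class means and the pooled covariance of the vectors $y=\varphi(x)$ in $\cB_0$. For a depth $t\ge1$ put
\begin{equation}\label{eq:krylov}
\cK_{\varphi,t}=\spn\big\{S_\varphi^{\,j}b:\ 0\le j<t,\ b\in\{\mathbf 1_p/\sqrt p,\ \bar y_0,\dots,\bar y_{K-1}\}\big\},
\end{equation}
and let the columns of $B$ be an orthonormal basis of this space. The classifier $\psi_{\varphi,t}$ is Fisher's rule \eqref{eq:fisher} for the features $B^T\varphi(x)$, fitted on $\cB_3$. Ties go to the smallest index. Because $\mathbf 1_p$ is included, the rule is unchanged by $\varphi\mapsto a\varphi+b$ with $a\ne0$.

The true error of a classifier $\psi$ is
\[
\eps(\psi)=\sum_k\pi_k\,P\big(\psi(x)\ne k\ \big|\ x\in\Pi_k,\ \text{training sample},\ V\big).
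\]

\section{Limit of the True Error and a Bound for All Classifiers}\label{sec:3}

\begin{assumption}\label{as:1}
$p\to\infty$ and $p/n_k\to J_k\in(0,\infty)$. We write $J=\lim p/n$.
\end{assumption}

The dimension may thus exceed the sample size.

\begin{assumption}\label{as:2}
$K$, $d$, $\Lambda$, the $m_k$, the $\pi_k$ and $h$ do not depend on $p$.
\end{assumption}

The spikes need not be distinct and need not satisfy $|\lambda_j|>\sqrt J$.

\begin{assumption}\label{as:3}
$V\in\mathcal V_p=\{V:V^TV=I_d,\ \max_i\|V_i\|\le\delta_p\}$, where $p^{-1/4}\le\delta_p\to0$.
\end{assumption}

This says that no single feature carries a fixed share of the signal. It will not be needed for the Gaussian channel.

For positive semidefinite $d\times d$ matrices $C$ and $F$, and $r\in[0,1]$, define
\begin{equation}\label{eq:ric}
D=\sum_k\frac{m_km_k^T}{J_k},\qquad
\cG_r(C)=r^2C\big\{I+r(I+r\Lambda)C\big\}^{-1},\qquad
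\cR_r(F)=\cG_r\Big(D+\frac{\Lambda F\Lambda}{J}\Big).
\end{equation}
Let $F_0(r)=0$ and $F_{t+1}(r)=\cR_r(F_t(r))$. Let $\cE(F)$ be the Bayes error for the $d$-dimensional classes $N(F^{1/2}m_k,I_d)$ with priors $\pi_k$. For two equally likely classes,
\[
\cE(F)=\Phi\Big(-\tfrac12\sqrt{(m_0-m_1)^TF(m_0-m_1)}\Big),
\]
where $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{lem:ric}
The matrices $F_t(r)$ increase to a solution $F_*(r)$ of the Riccati equation $F=\cR_r(F)$. Every positive semidefinite solution $F$ satisfies $m_k^TFm_l=m_k^TF_*(r)m_l$ for all $k,l$, and hence $\cE(F)=\cE(F_*(r))$. The function $\cE$ is continuous and nonincreasing in the semidefinite order.
\end{lemma}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

We put
\begin{equation}
\eps^*=\cE\big(F_*(\rho)\big).
\end{equation}

\begin{theorem}\label{thm:limit}
Let Assumptions \ref{as:1}--\ref{as:3} hold and fix $t$. Let $\varphi_p$ be nonrandom measurable functions that converge uniformly to a bounded $\varphi$ with $\operatorname{Var}\varphi(x_\circ)>0$, and put $\beta=\beta(\varphi)$. Then
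\[
\eps(\psi_{\varphi_p,t})\le\cE\big(F_t(\beta^2)\big)+o_P(1),
\]
with equality if $V^T\mathbf 1_p/\sqrt p\to0$. For the Gaussian channel the same holds with $\varphi_p=\mathrm{id}$ and $\beta=1$, without Assumption \ref{as:3}.
\end{theorem}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

Each further power of $S_\varphi$ therefore performs one Riccati step. The next theorem shows that no classifier, linear or not, can pass the limit of these steps.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $V$ be uniformly distributed over the $p\times d$ matrices with orthonormal columns. Let $\psi$ be any sequence of classifiers, which may depend on $h$, $\Lambda$ and the $m_k$. Then $P(\eps(\psi)\le\eps^*-\delta)\to0$ for every $\delta>0$.
\end{theorem}
\begin{proof}See Appendix \ref{app:C}.\end{proof}

\section{TKLDA with a Learned Transform}\label{sec:4}

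The best transform is $s$. For a general channel it is not determined by the law of $x_\circ$, so we estimate it from the differences between the classes.

Let $\mathcal P_l$ be the partition of $\R$ into the intervals $[j2^{-l},(j+1)2^{-l})\subset[-l,l)$ and the two remaining half-lines. For a cell $I$ and $j=1,2$, let $f^{(j)}_{k,I}\in\R^p$ be the average of the vector $\mathbf 1_I(x)$ over the class-$k$ observations in $\cB_j$. Let $\hat q_I$ be the fraction of all entries of $\cB_1$ that lie in $I$. Form the matrix
\[
\hat A_{II'}=\sum_{k\ge1}\big(f^{(1)}_{k,I}-f^{(1)}_{0,I}\big)^T\big(f^{(2)}_{k,I'}-f^{(2)}_{0,I'}\big),\qquad I,I'\in\mathcal P_l .
\]
Let $\hat b$ be its column of largest norm, scaled to unit length if it is nonzero, and set
\[
\hat\varphi_l=\sum_{I:\ \hat q_I>0}\frac{\hat b_I}{\hat q_I}\,\mathbf 1_I .
\]
Put $\ell=\lceil\log n\rceil$. The candidate rules are the constant rule $\arg\max_k\pi_k$ and the rules $\psi_{\varphi,t}$ with $t\le\ell$ and $\varphi\in\{\mathrm{id},\hat\varphi_1,\dots,\hat\varphi_\ell\}$. The classifier $\psi^{TK}$ is the candidate with the smallest $\pi$-weighted error on $\cB_4$. It uses only the data and the priors, and it takes polynomially many arithmetic operations.

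\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3}, for every channel $h$ and every $\delta>0$,
\[
\sup_{V\in\mathcal V_p}P\big(\eps(\psi^{TK})>\eps^*+\delta\big)\to0 .
\]
Moreover, with the infimum taken over all classifiers,
\[
\lim_{p\to\infty}\ \inf_\psi\sup_{V\in\mathcal V_p}\E\,\eps(\psi)
=\lim_{p\to\infty}\ \sup_{V\in\mathcal V_p}\E\,\eps(\psi^{TK})=\eps^* .
\]
For the Gaussian channel, $\mathcal V_p$ may be replaced by the set of all $V$ with $V^TV=I_d$.
\end{theorem}
\begin{proof}See Appendix \ref{app:D}.\end{proof}

\section{Comparison with Spectral Correction for Two and for Multiple Classes}\label{sec:5}

In this section the channel is Gaussian and $J<1$. Under the assumptions of \cite{li}, each nonzero $\lambda_j$ produces an outlying eigenvalue of $S$, with eigenvector $u_j$. SRLDA, its optimal-intercept version and I-LDA use a new observation only through
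\begin{equation}\label{eq:pca}
x^T(\bar x_0-\bar x_1)\qquad\text{and}\qquad x^Tu_j\quad(\lambda_j\ne0),
\end{equation}
however they are tuned.

\begin{theorem}\label{thm:two}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $K=2$, and let the nonzero $\lambda_j$ be distinct with $\lambda_j^2>J$. Put $m=m_0-m_1$ and let $m_\perp$ be its projection on $\ker\Lambda$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $m$ has nonzero coordinates along at least two nonzero spikes;
\item[(b)] $m$ has a nonzero coordinate along exactly one nonzero spike $\lambda$, and $\lambda\|m_\perp\|^2\ne J_0+J_1$.
\end{itemize}
Then there is $c>0$ such that every classifier that uses $x$ only through \eqref{eq:pca} has true error at least $\eps^*+c-o_P(1)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:E}.\end{proof}

With more classes, correcting the whole spectrum can also be insufficient. Different discriminant directions may need different functions of $S$, and \eqref{eq:krylov} allows this.

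\begin{theorem}\label{thm:three}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $K=3$, $\sigma=1$, $\Lambda=\diag(\lambda,0)$, $0<\lambda<\sqrt J$, $m_0=0$, $m_1=(1,0)^T$ and $m_2=(0,1)^T$. There is $c>0$ with the following property. Let $f$ be continuous on $\R$ and not identically zero on $[(1-\sqrt J)^2,(1+\sqrt J)^2]$. Then every classifier that uses $x$ only through the three scores $x^Tf(S)\bar x_k$ has true error at least $\eps^*+c-o_P(1)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:E}.\end{proof}

\section{A Numerical Example}\label{sec:6}

The following values are computed from the limit formulas, not from simulation. Take the Gaussian channel and two equally likely classes, with $d=1$, $\lambda=-0.9$, $m_0=-m_1=1/2$ and $J_0=J_1=1.6$. These parameters satisfy the assumptions of \cite{li}.

By \eqref{eq:C1}, the best rule based on \eqref{eq:pca} has $F=\cG_1(7/16)=70/167$ and limiting error $37.3\%$. The Riccati equation has the solution $F_*=5/3$, so the limiting error of TKLDA is $25.9\%$ in the worst case over $V$.

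\section{Conclusion}\label{sec:7}

The results can be summarized as follows.
\begin{itemize}
\item[(1)] The minimax error of the $K$-class spiked model is $\cE(F_*(\rho))$, for every entrywise channel.
\item[(2)] Ignorance of the channel and of the spikes costs nothing in the limit.
\item[(3)] Sample eigenvectors in the bulk carry information for classification, which rules built on the outliers discard.
\end{itemize}
Our limits hold in probability, and we give no rates. Feature-dependent channels and a growing number of spikes or classes are not covered.

\appendix

\section{Proof of Lemma \ref{lem:ric}}\label{app:A}

The function $\cE$ is continuous and depends only on the numbers $m_k^TFm_l$. If $F\preceq F'$, then $F^{1/2}=MF'^{1/2}$ with $\|M\|\le1$. Applying $M$ and adding independent $N(0,I-MM^T)$ noise turns the second problem into the first. Hence $\cE(F)\ge\cE(F')$.

The case $r=0$ is trivial. For $r>0$ put $A=I+r\Lambda\succ0$. Then
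\begin{equation}\label{eq:G}
\cG_r(C)=r\big\{A^{-1}-A^{-1}(A^{-1}+rC)^{-1}A^{-1}\big\}.
\end{equation}
So $\cR_r$ is continuous, monotone, concave and bounded above by $rA^{-1}$. Its iterates from $0$ increase to a solution $F_*$, and its iterates from $rA^{-1}$ decrease to a solution $\bar F$. Every solution lies between these two.

Both are block diagonal with respect to $\mathcal C=\spn\{\Lambda^jm_k:j\ge0,\ 0\le k<K\}$ and $\mathcal C^\perp$. Since $\ran\cG_r(C)=\ran C$, we have $\ran F_t=\spn\{\Lambda^jm_k:j<t\}$. Thus $F_d\succ0$ on $\mathcal C$.

Restrict to $\mathcal C$, and let $c$ be the largest number in $[0,1]$ with $F_*\succeq c\bar F$. The $d$-fold iterate $\cR_r^d$ is monotone and concave, so
\[
F_*\succeq\cR_r^d(c\bar F)\succeq c\bar F+(1-c)F_d .
\]
This forces $c=1$. All solutions therefore have the same quadratic form on $\mathcal C$, which contains the $m_k$. \qed

\section{Proof of Theorem \ref{thm:limit}}\label{app:B}

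In this appendix $n$ denotes the size of $\cB_0$; the limits $J_k$ are unaffected. By affine invariance we may assume that $H_p=\varphi_p\circ h$ and $H=\varphi\circ h$ have mean $0$ and variance $1$ at $(z,\omega)$. Then $\beta=\E[zH(z,\omega)]$.

Let $L_k$ be the density of $N(m_k,I+\Lambda)$ with respect to $N(0,I_d)$. The density of $N(\mu_k,\Sigma)$ with respect to $N(0,I_p)$ is $L_k(V^Tg)$. For a small $\alpha>0$, the $L^{1+\alpha}$ norms of the $L_k$ are bounded by a constant $C_0$. The inequalities of Hoeffding and H\"older give the following fact.

\medskip\noindent
(M) If $\Delta$ is bounded and $\E\Delta(z,\omega)=0$, then in every class each moment of $w^T\Delta(g,\omega)$ is bounded in terms of $\|\Delta\|_\infty$, uniformly in $p$ and in unit vectors $w$.
\medskip

Write the $n\times p$ latent data matrix as $G=Z+\Xi V^T$. Here $Z$ is standard Gaussian with rows $Z_a^T$, and $\Xi$ has rows given by $\Xi_a=m_{k(a)}+\{(I+\Lambda)^{1/2}-I\}V^TZ_a$, where $k(a)$ is the class of observation $a$. Let $\Omega$ be the matrix of channel variables and let $N=H(Z,\Omega)$.

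\begin{lemma}\label{lem:lin}
$\|H_p(G,\Omega)-N-\beta\,\Xi V^T\|=o_P(\sqrt n)$ in operator norm.
\end{lemma}
\begin{proof}
An $n\times p$ matrix with independent centered entries of sub-Gaussian norm at most $\kappa$ has norm at most $C\kappa(\sqrt n+\sqrt p+u)$, except with probability $2e^{-u^2}$ \cite[Theorem 4.4.5]{vershynin}. By H\"older's inequality, an event of probability $q$ for $(Z,\Omega)$ has probability at most $C_0^nq^{\alpha/(1+\alpha)}$ for $(G,\Omega)$. Take $u$ to be a large multiple of $\sqrt n$. For bounded $\Delta$ with $\E\Delta(z,\omega)=0$ we obtain
\begin{equation}\label{eq:op}
\|\Delta(G,\Omega)\|+\|\Delta(Z,\Omega)\|\le C\,\|\Delta(z,\omega)\|_{\psi_2}\sqrt n
\end{equation}
with probability tending to one. Neither $C$ nor the probability bound depends on $\Delta$. In particular we may replace $H_p$ by $H$.

Let $H_\epsilon(z,\omega)=\E_{z'}H(e^{-\epsilon}z+\sqrt{1-e^{-2\epsilon}}z',\omega)$ with $z'\sim N(0,1)$. This function is centered and has bounded first and second derivatives in $z$. Also $\beta_\epsilon:=\E\,\partial_zH_\epsilon=e^{-\epsilon}\beta$. As $\epsilon\to0$, $H_\epsilon\to H$ boundedly and in $L^2$, hence in sub-Gaussian norm. By \eqref{eq:op} and $\|\Xi\|=O_P(\sqrt n)$, it suffices to prove the claim for each $H_\epsilon$.

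Put $N'=\partial_zH_\epsilon(Z,\Omega)-\beta_\epsilon$. Taylor's formula gives
\[
H_\epsilon(G,\Omega)=H_\epsilon(Z,\Omega)+\beta_\epsilon\Xi V^T+N'\odot(\Xi V^T)+\mathrm{Rem},
\]
where $\odot$ is the entrywise product and
$\|\mathrm{Rem}\|_F^2\le C_\epsilon\sum_a\|\Xi_a\|^4\sum_i\|V_i\|^4=O_P(n\delta_p^2)$.
Next,
\[
N'\odot(\Xi V^T)=\sum_{j\le d}\diag(\Xi_{\cdot j})\,N'\diag(v_j).
\]
The rows with $\|\Xi_a\|\le M$ form a matrix of norm at most $dM\delta_p\|N'\|=o_P(\sqrt n)$. The other rows have expected squared Frobenius norm at most $C_\epsilon\sum_a\E\|\Xi_a\|^2\mathbf 1\{\|\Xi_a\|>M\}$. This is an arbitrarily small multiple of $n$ when $M$ is large.
\end{proof}

A \emph{word} is a well-defined product, possibly empty, of the matrices $N/\sqrt n$, $Z/\sqrt n$ and their transposes, in which transposed and untransposed factors alternate.

\begin{lemma}\label{lem:word}
Let the pairs $(N_{ai},Z_{ai})$ be i.i.d.\ with any fixed centered sub-Gaussian law, and let $W$ be a word of length $q$. Uniformly over nonrandom unit vectors $b,b'$,
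\[
\E\,b^TWb'=\kappa_W\,b^Tb'+O(n^{-1/2}),\qquad \E\big(b^TWb'-\E\,b^TWb'\big)^4\le n^{-2}(\log n)^{C}.
\]
Here $\kappa_W$ is bounded and depends only on the word, on $p/n$ and on the covariance matrix of a pair. The first term is absent for odd $q$.
\end{lemma}
\begin{proof}
Expand the mean over walks $i_0,\dots,i_q$ in the complete bipartite graph. Only walks that use each of their edges at least twice contribute. Such a walk has $v\le q/2+1$ vertices. The sum of $|b_{i_0}b'_{i_q}|$ over walks of a given shape is $O(n^{v-1})$, because $\sum_i|b_ib_i'|\le1$ and $\|b\|_1\|b'\|_1=O(n)$. With the factor $n^{-q/2}$, shapes with $v<q/2+1$ contribute $O(n^{-1/2})$. The remaining walks traverse each edge of a tree exactly twice. They are closed and involve only second moments, which gives the first claim.

For the second claim let $f=b^TWb'$, and let $f^{ai}$ be its value after the pair at $(a,i)$ is resampled. The moment form of the Efron--Stein inequality \cite[Theorem 2]{bblm} gives
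\[
\E(f-\E f)^4\le C\,\E\Big\{\sum_{a,i}(f-f^{ai})^2\Big\}^2 .
\]
Let $M\ge1$ be the smallest bound for all entries, their resampled values, $\|N\|/\sqrt n$ and $\|Z\|/\sqrt n$. Expand $f^{ai}-f$ according to which factors are changed. A term with one changed factor is at most $M^Cn^{-1/2}|w_aw'_i|$, where $w,w'$ are vectors of bounded norm that do not depend on $(a,i)$. A term with several changed factors is at most $M^Cn^{-1}(|w_a|+|w'_i|)$, with vectors of the same kind. Hence $\sum_{a,i}(f-f^{ai})^2\le CM^C/n$. Each moment of $M$ is at most a power of $\log n$.
\end{proof}

\paragraph{Step 1: reduction to Gaussian data.}
By Lemma \ref{lem:lin}, each generator in \eqref{eq:krylov} is within $o_P(1)$ in norm of a finite combination of vectors $Wb$. Here $W$ is a word, and $b$ is a column of $V$, the vector $\mathbf 1_p/\sqrt p$, or a normalized class indicator in $\R^n$. The coefficients are polynomials in bilinear forms of such vectors. Lemma \ref{lem:word} has two consequences.

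First, $\|b\|_\infty\to0$ in each case, so a union bound over coordinates gives $\|Wb\|_\infty=o_P(1)$. The generators therefore have sup norm $o_P(1)$.

Second, up to $o_P(1)$, the inner products among the generators and the $v_j$ are the same as for jointly Gaussian $(N,Z)$. In that case the rows of $N+\beta\Xi V^T=\beta G+(N-\beta Z)$ have laws
\begin{equation}\label{eq:equiv}
N(\beta Vm_k,\Sigma_\beta),\qquad\Sigma_\beta=I+\beta^2V\Lambda V^T .
\end{equation}
So we may compute these inner products in the model \eqref{eq:equiv}.

\paragraph{Step 2: the limit space.}
In \eqref{eq:equiv} we have $\bar y_k=\beta Vm_k+\nu_k$, with noise vectors $\nu_k$ independent of the pooled covariance. Pass to a subsequence along which $V^T\mathbf 1_p/\sqrt p$ converges. The Gram matrix of the $v_j$, $\mathbf 1_p/\sqrt p$ and the $\nu_k$ converges to that of vectors $v_j,e,\nu_k$ in a Euclidean space $\mathcal H_0$. There the $\nu_k$ are orthogonal to each other, to $e$ and to the $v_j$, and $\|\nu_k\|^2=J_k$.

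Let $\mathcal H=\mathcal H_0\oplus\mathcal H_0\oplus\cdots$, identify $\mathcal H_0$ with the first summand, and let $\sT$ be the right shift. The operator $(I+\sqrt J\sT)(I+\sqrt J\sT^*)$ has diagonal $1,1+J,1+J,\dots$ and off-diagonal $\sqrt J$. This is the Jacobi matrix of the Mar\v cenko--Pastur law $\mathrm{MP}$ with ratio $J$; see \cite{de}.

The pooled covariance is distributed as $\Sigma_\beta^{1/2}S_0\Sigma_\beta^{1/2}$, where $S_0$ is a normalized white Wishart matrix. For bounded $b,b'$ independent of $S_0$, we have $b^TS_0^jb'-b^Tb'\int u^j\,d\mathrm{MP}(u)\to0$ in probability. Since $\Sigma_\beta^{1/2}-I$ is supported on the span of the $v_j$, the limiting inner products are obtained by replacing $S_\varphi$ with
\[
\sS=\Sigma_\beta^{1/2}(I+\sqrt J\sT)(I+\sqrt J\sT^*)\Sigma_\beta^{1/2}=(\Sigma_\beta^{1/2}+\sqrt J\sT)(\Sigma_\beta^{1/2}+\sqrt J\sT^*).
\]
Here $\Sigma_\beta=I+\beta^2V\Lambda V^*$ acts on $\mathcal H$. Define
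\[
\sA=\beta^2V\Lambda V^*+\sqrt J\,\sT\Sigma_\beta^{1/2}.
\]
Then $\sS b=(I+\sA)b$ for $b\in\mathcal H_0$. From $\sT^*\sA=\sqrt J\Sigma_\beta^{1/2}$ we get $\sS\sA=(I+\sA)(JI+\sA)$. Hence, for $b\in\mathcal H_0$,
\begin{equation}\label{eq:poly}
\sA^jb=P_j(\sS)b,\qquad P_0=1,\quad P_1(u)=u-1,\quad P_{j+1}(u)=(u-1-J)P_j(u)-JP_{j-1}(u).
\end{equation}
So $\sS$ and $\sA$ generate the same Krylov spaces. The vectors $e,\bar y_0,\dots,\bar y_{K-1}$ are linearly independent, and for $j\ge1$ the last component of $\sA^jb$ is $J^{j/2}\sT^j\Sigma_\beta^{1/2}b$. The limiting generators are therefore linearly independent.

\paragraph{Step 3: the Riccati recursion.}
For a finite-dimensional subspace $\cK$ define $d\times d$ matrices $F'$ and $R$ by
\[
a^TF'a=\sup_{w\in\cK}\{2\langle Va,w\rangle-\langle w,\Sigma_\beta w\rangle\},\qquad
a^TRa=\sup_{w\in\cK}\{2\langle Va,w\rangle-\|w^\perp\|^2\},
\]
where $w^\perp=w-VV^*w$. The classes \eqref{eq:equiv}, projected on $\cK$, have Bayes error $\cE(\beta^2F')$. We use $R$ only when $w\mapsto w^\perp$ is injective on $\cK$. In that case choose a basis $w_i$ with orthonormal $w_i^\perp$, and let $M$ have columns $V^*w_i$. Then
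\begin{equation}\label{eq:FR}
R=MM^T,\qquad F'=M\{I+M^T(I+\beta^2\Lambda)M\}^{-1}M^T=R\{I+(I+\beta^2\Lambda)R\}^{-1}.
\end{equation}

Let $\cK_t=\spn\{\sA^j\bar y_k:j<t,\ 0\le k<K\}$, with matrices $F_t'$ and $R_t$. The elements of $\cK_{t+1}$ are $w=\sum_kc_k\bar y_k+\sA w'$ with $w'\in\cK_t$. For these,
\[
V^*w=\beta\sum_kc_km_k+\beta^2\Lambda V^*w',\qquad
\|w^\perp\|^2=\sum_kJ_kc_k^2+J\langle w',\Sigma_\beta w'\rangle .
\]
Injectivity follows. Maximizing over the $c_k$ and $w'$ separately gives $R_{t+1}=\beta^2D+\beta^4\Lambda F'_t\Lambda/J$. By \eqref{eq:FR} and induction, $\beta^2F_t'=F_t(\beta^2)$.

Adding the generators $\sA^je$ can only increase $F'$. If $V^*e=0$, they are multiples of $\sT^je$ and are orthogonal to $\cK_t$ and to the $v_j$. In that case $F'$ is unchanged.

\paragraph{Step 4: Fisher's rule.}
By Step 1 and the linear independence in Step 2, the largest row norm of $B$ is $o_P(1)$. Condition on $\cB_0$, and pass to a subsequence along which this norm tends to zero and $B^TV$ converges.

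If $g\sim N(0,I_p)$, Lindeberg's theorem shows that $(B^TH_p(g,\omega),V^Tg)$ is asymptotically Gaussian, with identity marginal covariances and cross-covariance $\beta B^TV$. Now weight by $L_k(V^Tg)$, which is uniformly integrable. In class $k$, the features then have the limiting law $N(\beta B^TVm_k,B^T\Sigma_\beta B)$. This is the projection of \eqref{eq:equiv}.

By (M), the sample means and covariance on $\cB_3$ converge to the parameters of this law. The decision regions of Fisher's rule are convex. Weak convergence to a nondegenerate Gaussian law is uniform over convex sets \cite{rao}. So the true error converges to the Bayes error of the projected Gaussian classes, which Step 3 evaluates.

For the Gaussian channel and $\varphi=\mathrm{id}$, the model \eqref{eq:equiv} holds exactly after division by $\sigma$. Neither Step 1 nor the central limit theorem is then needed. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:C}

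We first describe what one more observation, or one more feature, can reveal. Applying this description in both directions gives the Riccati equation.

\subsection{A cavity lemma}

Let $U$ be a random matrix with $d$ columns and let $\cF$ be a $\sigma$-field, both depending on $p$. Call $(U,\cF)$ \emph{regular}, with nonrandom limit $\Gamma$, if
\begin{itemize}
\item each moment of $\|U\|_F$ is bounded;
\item $U^TU\to\Gamma$ and the largest row norm of $U$ tends to $0$, in probability;
\item $\E\|\Cov(\operatorname{vec}U\mid\cF)\|\to0$ in operator norm.
\end{itemize}
Put $\hat U=\E[U\mid\cF]$ and $Q=\hat U^T\hat U$. The largest row norm of $\hat U$ also tends to zero. By Chebyshev's inequality,
\begin{equation}\label{eq:dec}
W^T(U-\hat U)=o_P(1)
\end{equation}
whenever $\|W\|_F=O_P(1)$ and $W$ is conditionally independent of $U$ given $\cF$.

Under a reference law $P_0$, let $Z$ be a standard Gaussian matrix with as many rows as $U$ and a fixed number of columns. Let $\Omega$ be a uniform matrix of the same size, and let $\tau$ be a variable with a fixed law. These three are independent of each other and of $(U,\cF)$. Set
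\[
x=h(Z,\Omega),\qquad\xi=U^TZ,\qquad\eta=\hat U^Ts(x).
\]
For $0\preceq Q\preceq\Gamma$, let $\mathcal N_Q$ be the following law of $(\tau,\xi,\eta)$. The variable $\tau$ has its given law and is independent of the rest. Pairs of corresponding columns of $\xi$ and $\eta$ are i.i.d.\ centered Gaussian, with $\Cov(\xi)=\Gamma$ and $\Cov(\eta)=\Cov(\xi,\eta)=\rho Q$.

\begin{lemma}\label{lem:cav}
Let $(U,\cF)$ be regular under $P_0$. Let $L(\tau,\xi)\ge0$ be continuous with mean one under $\mathcal N_Q$. Let $P$ be a law whose absolutely continuous part with respect to $P_0$ has density $L(\tau,\xi)+o_{P_0}(1)$. Let $\chi$ be an $\cF$-measurable vector that includes $Q$ and is tight under $P_0$. Let $\zeta$ be an $(\cF,x)$-measurable vector that is tight under $P$. Both have fixed dimension. Every subsequential limit in law of $(\chi,\tau,\xi,\eta,\zeta)$ under $P$ has the following properties.
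\begin{itemize}
\item[(i)] $0\preceq Q\preceq\Gamma$, and given $\chi$ the law of $(\tau,\xi,\eta)$ is $L\cdot\mathcal N_Q$.
\item[(ii)] $\zeta$ is conditionally independent of $(\tau,\xi)$ given $(\chi,\eta)$.
\item[(iii)] Suppose that a component of $\zeta$ is $\E_P[f(\tau,\xi)\mid\cF,x]$, with $f$ continuous and $f(\tau,\xi)$ bounded in $L^2(P)$. In the limit this component equals $\E[f(\tau,\xi)\mid\chi,\eta]$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(iv)] Let $(U^\circ,\cF)$ be regular, independent of $(Z,\Omega,\tau)$ under $P_0$, and equal in law under $P$ and $P_0$. Then $\E_P\|\E_P[U^\circ\mid\cF,x]-\E[U^\circ\mid\cF]\|_F\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
The bound on $Q$ follows from $Q\preceq\E[U^TU\mid\cF]$. For (i) and (ii) we may assume that $\zeta$ is bounded, by applying $\arctan$ to its coordinates.

We first work under $P_0$. We have $\E[zs(x_\circ)]=\rho$, and $\hat U^TU=Q+o_P(1)$ by \eqref{eq:dec}. Lindeberg's theorem, given $(U,\cF)$, yields (i) with $L=1$.

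Let $(U',Z')$ be a conditionally independent copy of $(U,Z)$ given $(\cF,x)$, and put $\xi'=U'^TZ'$. The triple $(U,U',\cF)$ is independent of $(Z,Z',x)$. At each entry, the variables $z-s$, $z'-s$ and $s$ are uncorrelated, with variances $1-\rho$, $1-\rho$ and $\rho$. Different entries are independent. Also
\[
\xi-\eta=U^T(Z-s(x))+(U-\hat U)^Ts(x),
\]
and $(U'-\hat U)^T(U-\hat U)=o_P(1)$ by \eqref{eq:dec}. Apply Lindeberg's theorem again. Given $\cF$, the matrices $\xi-\eta$ and $\xi'-\eta$ are asymptotically independent, with i.i.d.\ $N(0,\Gamma-\rho Q)$ columns.

For a fixed matrix $a$, this determines the conditional mean and the conditional second absolute moment of $\E_0[e^{i\langle a,\xi-\eta\rangle}\mid\cF,x]$ given $\cF$. Its conditional variance tends to zero, and so
\[
\E_0\big[e^{i\langle a,\xi-\eta\rangle}\mid\cF,x\big]-e^{-\tr(a^T(\Gamma-\rho Q)a)/2}\to0\quad\text{in probability.}
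\]
In the limit, the law of $(\tau,\xi-\eta)$ given $(\chi,\eta,\zeta)$ therefore depends only on $Q$. This is (ii) under $P_0$.

By Le Cam's first and third lemmas \cite[Lemma 6.4 and Theorem 6.6]{vdv}, $P$ is contiguous to $P_0$, and the limit under $P$ is the limit under $P_0$ multiplied by $L(\tau,\xi)$. This gives (i). It does not change the law of $\zeta$ given the other variables, so (ii) persists.

For (iii), call the component $\zeta_1$. We have $\E_P[(f-\zeta_1)f_1(\chi,\eta,\zeta)]=0$ for all bounded continuous $f_1$. Pass to the limit by uniform integrability and use (ii).

For (iv), let $W$ be the difference in question divided by its Frobenius norm, or zero if the difference vanishes. It is $(\cF,x)$-measurable, so the expected norm equals $\E_P\langle W,U^\circ-\E[U^\circ\mid\cF]\rangle$. The integrand tends to zero in $P_0$-probability by \eqref{eq:dec}, and hence in $P$-probability by contiguity. It is bounded in $L^2(P)$, so its mean tends to zero.
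\end{proof}

\subsection{The posterior overlap}

Until the last step, replace $V$ in \eqref{eq:model} by a matrix $\Theta$ with i.i.d.\ rows $\tau_i^T/\sqrt p$, where $\tau_i\sim N(0,I_d)$. With probability $o(1)$, the matrix $I+\Theta\Lambda\Theta^T$ is not positive definite. On that event let all latent vectors be standard Gaussian. This convention changes the densities below only by $o_{P_0}(1)$.

Let $X$ be the whole training sample. A subscript ``$-$'' means that feature $p$ is deleted. Let $X_-^{ab}$ be $X_-$ without the two observations $a\ne b$.

\paragraph{Step 1: revealing a few rows.}
Let $Y$ be one of $X$, $X_-$, $X^{ab}_-$, and put
\[
e_t=\E\big\|\tau_{p-1}-\E[\tau_{p-1}\mid Y,\tau_1,\dots,\tau_t]\big\|^2 .
\]
These numbers are nonincreasing and lie in $[0,d]$. By orthogonality of martingale increments and the Cauchy--Schwarz inequality,
\[
\E\|\Cov(\tau_{p-1},\tau_{t+1}\mid Y,\tau_1,\dots,\tau_t)\|_F\le\sqrt{d(e_t-e_{t+1})}.
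\]
Up to relabeling within classes there are at most $K^2+2$ choices of $Y$. So one nonrandom $t\le\sqrt p$ makes the right side $O(p^{-1/4})$ for all of them.

All moments are bounded, so these covariances also tend to zero in $L^2$. The features $t+1,\dots,p-1$ are exchangeable. Summing over pairs of rows gives
\[
\E\|\Cov(\operatorname{vec}\Theta\mid Y,\tau_1,\dots,\tau_t)\|_F^2\to0 .
\]
Let $\cF$, $\cF_-$ and $\cF_-^{ab}$ be generated by $\tau_1,\dots,\tau_t$ and the respective $Y$. The pairs $(\Theta,\cF)$, $(\Theta_-,\cF_-)$ and $(\Theta_-,\cF_-^{ab})$ are regular with limit $I_d$. Denote the matrices $\hat U^T\hat U$ of the first two pairs by $Q$ and $Q_-$.

\paragraph{Step 2: adding two observations.}
For $0\preceq Q\preceq I$ put
\[
F(Q)=\rho Q(I+\rho\Lambda Q)^{-1},
\]
and extend $F$ to a bounded continuous function on symmetric matrices. Let $\Gamma=I$ and let $\xi$ have one column. Under $L_k(\xi)\cdot\mathcal N_Q$ we have $\xi\sim N(m_k,I+\Lambda)$ and $\eta\mid\xi\sim N(\rho Q\xi,\rho Q-\rho^2Q^2)$. Hence
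\begin{equation}\label{eq:eta}
\eta\sim N(\rho Qm_k,\ \rho Q+\rho^2Q\Lambda Q),\qquad \rho Q(\rho Q+\rho^2Q\Lambda Q)^+\rho Q=F(Q).
\end{equation}
The variable $u=m_k+\Lambda(I+\Lambda)^{-1}(\xi-m_k)$ has covariance $\rho\Lambda Q$ with $\eta$. So $\E[u\mid\eta]$ has mean $m_k$ and covariance $\Lambda F(Q)\Lambda$.

In the finite model define
\[
u_a=m_{k(a)}+\Lambda(I+\Lambda)^{-1}(\Theta_-^Tg_{a,-}-m_{k(a)}),\qquad\hat u_a=\E[u_a\mid\cF_-],
\]
and let $U$ be the $n\times d$ matrix with rows $u_a^T/\sqrt p$. Put $M=\Theta_-^T\Theta_-$, which tends to $I$.

Apply Lemma \ref{lem:cav} to $(\Theta_-,\cF_-^{ab})$ with $Z=(g_{a,-},g_{b,-})$ and no $\tau$. Given $\Theta$, the density of $g_{a,-}$ with respect to $N(0,I_{p-1})$ is that of $N(Mm_{k(a)},M+M\Lambda M)$ with respect to $N(0,M)$, evaluated at $\Theta_-^Tg_{a,-}$. The hypothesis therefore holds with $L=L_{k(a)}(\xi_1)L_{k(b)}(\xi_2)$, where $\xi_1,\xi_2$ are the columns of $\xi$.

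By (iv), the overlap matrix of this pair is $Q_-+o_P(1)$. By (i), the two columns are independent in the limit given the overlap. Put $\Delta_a=\hat u_a\hat u_a^T-m_{k(a)}m_{k(a)}^T-\Lambda F(Q_-)\Lambda$. Since all moments are bounded, (iii) gives
\[
\E\|\Cov(u_a,u_b\mid\cF_-)\|_F^2\to0,\qquad\E\tr(\Delta_a\Delta_b)\to0 .
\]
By symmetry both limits are uniform in $a\ne b$.

Sum the first limit over $a,b$, and use the law of large numbers given $\Theta$. This shows that $(U,\cF_-)$ is regular, with limit $\Gamma=D+\Lambda(I+\Lambda)^{-1}\Lambda/J$. Summing the second limit gives
\begin{equation}\label{eq:C}
C:=\hat U^T\hat U=D+\Lambda F(Q_-)\Lambda/J+o_P(1).
\end{equation}

\paragraph{Step 3: adding one feature.}
Apply Lemma \ref{lem:cav} to $(U,\cF_-)$ with $\tau=\tau_p$ and $Z=(g_{ap})_{a\le n}$. Given $\Theta$ and the $g_{a,-}$, the $g_{ap}$ are independent $N(\tau^T\tilde u_a/\sqrt p,\,1+\kappa)$, where
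\[
\tilde u_a=m_{k(a)}+\Lambda(I+M\Lambda)^{-1}(\Theta_-^Tg_{a,-}-Mm_{k(a)}),\qquad
\kappa=p^{-1}\tau^T\Lambda(I+M\Lambda)^{-1}\tau .
\]
Since $M\to I$, we have $p^{-1}\sum_a\|\tilde u_a-u_a\|^2=o_P(1)$. Under $P_0$, the term $\kappa$ contributes $O_P(|\kappa|\sqrt n+n\kappa^2)=o_P(1)$ to the log likelihood ratio. So the hypothesis holds with
\[
L(\tau,\xi)=\exp(\tau^T\xi-\tau^T\Gamma\tau/2).
\]
The overlap matrix of this pair is $C$. Take $\chi=(C,Q_-)$ and $\zeta=\hat\tau=\E[\tau_p\mid\cF]$. In the limit, given $\chi$, we have $\tau\sim N(0,I)$ and $\eta\mid\tau\sim N(\rho C\tau,\rho C)$. By (iii), $\hat\tau=(I+\rho C)^{-1}\eta$ in the limit, and so
\[
\E[\hat\tau\hat\tau^T\mid\chi]=\rho C(I+\rho C)^{-1}.
\]

By (iv) with $U^\circ=\Theta_-$, we have $Q-Q_-=o_P(1)$. The features $t+1,\dots,p$ are exchangeable and $t=o(p)$. Hence, for bounded continuous $f$,
\[
\E[f(Q)Q]=\E[f(Q)\hat\tau\hat\tau^T]+o(1).
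\]
Pass to the limit and use \eqref{eq:C}. Since $f$ is arbitrary, every limit in law of $Q$ satisfies, almost surely,
\[
Q=\rho C(I+\rho C)^{-1},\qquad C=D+\Lambda F(Q)\Lambda/J .
\]
Substitution gives $F(Q)=\cG_\rho(C)=\cR_\rho(F(Q))$. By Lemma \ref{lem:ric},
\begin{equation}\label{eq:fix}
\cE(F(Q))=\eps^*\quad\text{almost surely, for every limit in law of }Q.
\end{equation}

\subsection{The test observation}

\paragraph{Step 4: the bound under the Gaussian prior.}
Let $E=\{\eps(\psi)\le\eps^*-\delta\}$, an event determined by $(X,\Theta)$. Suppose that $P(E)\ge c>0$ along a subsequence. For $\cF$-measurable $W$ with $\|W\|_F\le1$,
\[
\E\big[\langle W,\Theta-\hat\Theta\rangle^2\mid E\big]\le c^{-1}\E\|\Cov(\operatorname{vec}\Theta\mid\cF)\|\to0 .
\]
First choose $W$ as the top eigenvector of the conditional covariance under $P(\cdot\mid E)$. This shows that $(\Theta,\cF)$ remains regular under that law. Then choose $W$ along the change of the conditional mean. This shows that $Q$ changes by $o_P(1)$. So \eqref{eq:fix} also holds under $P(\cdot\mid E)$.

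Apply Lemma \ref{lem:cav} under this law. Let $\tau\sim\pi$ be the test label, $Z$ the latent test vector, $L=L_\tau(\xi)$, and $\zeta$ the output of $\psi$. By (ii), in the limit $\zeta$ is a randomized rule based on $(Q,\eta)$. By \eqref{eq:eta}, the Bayes error of that problem given $Q$ is $\cE(F(Q))=\eps^*$. Thus $\liminf\E[\eps(\psi)\mid E]\ge\eps^*$, which contradicts the definition of $E$. Hence $P(E)\to0$.

\paragraph{Step 5: orthonormal columns.}
The matrix $V=\Theta(\Theta^T\Theta)^{-1/2}$ is uniformly distributed. For large $c$, the event $\|\Theta^T\Theta-I\|\le c/\sqrt p$ has probability as close to one as we wish.

On this event, the latent laws under $V$ and under $\Theta$ differ only on a $d$-dimensional subspace, where their parameters differ by $O(p^{-1/2})$. The Kullback--Leibler divergence is thus $O(1/p)$ for one observation and $O(1)$ for the training sample. The first bound shows that the two true errors of $\psi$ differ by $o(1)$. The second transfers events of vanishing probability from the $\Theta$-model to the $V$-model, by the inequality
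\[
P_1(E)\le\frac{\mathrm{KL}(P_1\|P_2)+\log2}{\log(1/P_2(E))}.
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:D}

Fix any sequence $V\in\mathcal V_p$. There are $O(\log^2n)$ candidates, and they are independent of $\cB_4$. By Hoeffding's inequality, $\eps(\psi^{TK})$ is within $o_P(1)$ of their smallest true error. If $\rho=0$ or all $m_k$ coincide, the constant rule has error $\eps^*$. So assume that $\rho>0$ and $c=\sum_k\|m_k-m_0\|^2>0$.

For $I\in\mathcal P_l$ put $q_I=P(x_\circ\in I)$ and $b_I=\E[z\mathbf 1_I(x_\circ)]$. The function $s_l=\sum_{q_I>0}(b_I/q_I)\mathbf 1_I$ is the conditional expectation of $s$ given $\mathcal P_l$. By martingale convergence, $\rho_l=\E s_l(x_\circ)^2\to\rho$. Fix $l$ with $\rho_l>0$. Then $\beta(s_l)^2=\rho_l$.

The probability that $h(g_i,\omega_i)\in I$ is a smooth function of the mean and variance of $g_i$. It equals $q_I+b_I(\mu_k)_i+O(\|V_i\|^2)$, and $\sum_i\|V_i\|^4\le d\delta_p^2$. Hence
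\[
\big\|\E f^{(j)}_{k,I}-q_I\mathbf 1_p-b_I\mu_k\big\|\to0 .
\]
By (M), the covariance matrix of $f^{(j)}_{k,I}$ has norm $O(1/n_*)$. The two blocks are independent. So $\hat A_{II'}$ has mean $c\,b_Ib_{I'}+o(1)$ and variance $O(1/n_*+p/n_*^2)=o(1)$. Also $\hat q_I\to q_I$ in probability, and cells with $q_I=0$ are almost surely empty.

It follows that $\hat\varphi_l\to s_l/\|b\|$ uniformly, in probability, up to a sign that does not affect the rule. Since $\hat\varphi_l$ is independent of $\cB_0$ and $\cB_3$, we can apply Theorem \ref{thm:limit} conditionally, along almost surely convergent subsequences. For every fixed $t$ this gives
\[
\eps(\psi^{TK})\le\cE(F_t(\rho_l))+o_P(1).
\]
The matrix $F_t(r)$ is continuous in $r$. Letting $l\to\infty$ and then $t\to\infty$ gives $\eps(\psi^{TK})\le\eps^*+o_P(1)$. The sequence $V$ was arbitrary, so the bound is uniform. For the Gaussian channel use $\varphi=\mathrm{id}$, which needs no condition on $V$.

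Errors are bounded, so the upper bound also holds in expectation. A uniformly distributed $V$ has $\max_i\|V_i\|=O_P(\sqrt{\log p/p})$, so it lies in $\mathcal V_p$ with probability tending to one. Theorem \ref{thm:lower} now gives the matching lower bound. \qed

\section{Proofs of Theorems \ref{thm:two} and \ref{thm:three}}\label{app:E}

\paragraph{Proof of Theorem \ref{thm:two}.}
We may take $\sigma=1$. Put $\tilde J=J_0+J_1$, $A=I+\Lambda$ and $D_0=mm^T/\tilde J$. For $\lambda_j\ne0$ let $a_j=(\lambda_j^2-J)/\{\lambda_j(\lambda_j+J)\}$. For nonrandom unit vectors $w$, we have $(w^Tu_j)^2-a_j(w^Tv_j)^2\to0$ \cite[Theorem 4]{li}.

The sample means are independent of $S$. So the components of $\bar x_0-\bar x_1$ and of the $u_j$ orthogonal to $V$ are asymptotically orthogonal, with squared norms $\tilde J$ and $1-a_j$. By \eqref{eq:FR}, the Bayes error for the features \eqref{eq:pca} tends to
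\begin{equation}\label{eq:C1}
\cE(\cG_1(C_1)),\qquad C_1=D_0+C_0,\qquad C_0=\diag\Big(\frac{a_j}{1-a_j}\Big)=\diag\Big(\frac{\lambda_j^2-J}{J(1+\lambda_j)}\Big),
\end{equation}
where the entries of $C_0$ are zero on $\ker\Lambda$.

The two-class error is strictly decreasing in $m^TFm$. So we must show that $m^T\cG_1(C_1)m<m^TF_*(1)m$. By the Cauchy--Schwarz inequality $D\succeq D_0$, with equality for $m_0=J_0m/\tilde J$ and $m_1=-J_1m/\tilde J$. By monotonicity it suffices to treat this case.

On the nonzero spikes $I+C_0A=\diag(\lambda_j^2/J)$. Hence $\Lambda\cG_1(C_0)\Lambda/J=C_0$. The sequence $C_{i+1}=D_0+\Lambda\cG_1(C_i)\Lambda/J$ thus begins with $C_0,C_1$ and increases. The matrices $\cG_1(C_i)$ increase to a solution of the Riccati equation. By Lemma \ref{lem:ric}, $m^T\cG_1(C_i)m\le m^TF_*(1)m$.

For $C'\succeq C$, formula \eqref{eq:G} and the Woodbury identity give
\begin{equation}\label{eq:range}
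\ran\{\cG_1(C')-\cG_1(C)\}=(I+CA)^{-1}\ran(C'-C).
\end{equation}
Taking $C=C_0$ yields $\ran(C_{i+1}-C_1)=\Lambda^+\{\R m+\ran(C_i-C_1)\}$. Call an index $j$ active if $\lambda_j\ne0$ and the $j$th coordinate of $m$ is nonzero. The nonzero spikes are distinct, so $\ran(C_{d+1}-C_1)$ is the span of the active coordinate vectors.

Suppose that $m^T\cG_1(C_{d+1})m=m^T\cG_1(C_1)m$. By \eqref{eq:range} with $C=C_1$, the vector $w=(I+AC_1)^{-1}m$ vanishes at the active indices. It satisfies
\[
m=w+AC_0w+\gamma Am,\qquad\gamma=m^Tw/\tilde J .
\]
At an active index this reads $\gamma(1+\lambda_j)=1$. So there is only one active index, which excludes (a). On $\ker\Lambda$ it reads $w_\perp=(1-\gamma)m_\perp$. Hence $\gamma\tilde J=(1-\gamma)\|m_\perp\|^2$, that is, $\tilde J=\lambda\|m_\perp\|^2$. This excludes (b). \qed

\paragraph{Proof of Theorem \ref{thm:three}.}
We use the limit space of Appendix \ref{app:B} with $\beta=1$. It describes continuous $f$ by polynomial approximation, since $\|S\|$ is bounded with probability tending to one.

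Let $\varrho$ be the spectral measure of $\sS$ at $v_1$. By \eqref{eq:poly}, $\int P_j\,d\varrho=\langle v_1,\sA^jv_1\rangle=\lambda^j$. The $P_j$ are orthogonal under $\mathrm{MP}$, with squared norms $J^j$. Their recursion is the Chebyshev recursion, which gives $|P_j|\le C(j+1)J^{j/2}$ on the support of $\mathrm{MP}$. Since $\lambda<\sqrt J$, the measure $\varrho$ has the bounded density $\sum_j(\lambda/J)^jP_j$ with respect to $\mathrm{MP}$.

The vectors $v_1,v_2,\nu_0,\nu_1,\nu_2$ generate mutually orthogonal subspaces that are invariant under $\sS$ and $\Sigma$. Normalize $f$ so that $\int f^2d\mathrm{MP}=1$. The Bayes error of the three scores tends to $\cE(F^f)$, where $F^f$ is diagonal with entries
\[
F^f_{11}=\frac{(\int f\,d\varrho)^2}{\int f^2d\varrho+J_1+\lambda(\int f\,d\varrho)^2},\qquad
F^f_{22}=\frac{(\int f\,d\mathrm{MP})^2}{1+J_2}.
\]
By Step 3 of Appendix \ref{app:B}, $F^f\preceq F_*(1)$. The matrix $F_*(1)$ is diagonal. Its second entry is $1/(1+J_2)$, and its first entry is strictly larger than $1/(1+\lambda+J_1)$.

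If $F^f_{22}\to1/(1+J_2)$ along a sequence of functions, then, up to sign, $f\to1$ in $L^2(\mathrm{MP})$ and hence in $L^2(\varrho)$. This forces $F^f_{11}\to1/(1+\lambda+J_1)$. So $F_*(1)$ lies outside the compact closure of the set of all $F^f$.

It remains to check that $\cE$ is strictly decreasing in each positive diagonal entry. For $k=1,2$, the Bayes region of class $k$ is the set where the $k$th coordinate exceeds a finite function of the other coordinate. Raising the $k$th entry moves the mean of class $k$ along this coordinate and leaves the other means fixed. This strictly lowers the error of the same rule. Compactness now gives the constant $c$. \qed

\begin{thebibliography}{99}\small
\bibitem{bblm} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 2005.
\bibitem{cz} T. T. Cai and L. Zhang. High-dimensional linear discriminant analysis: optimality, adaptive algorithm, and missing data. arXiv:1804.03018.
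\bibitem{dw} E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 2018.
\bibitem{de} I. Dumitriu and A. Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.} 43, 2002.
\bibitem{feldman} M. J. Feldman. Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040.
\bibitem{fisher} R. A. Fisher. The use of multiple measurements in taxonomic problems. \emph{Ann. Eugenics} 7, 1936.
\bibitem{helland} I. S. Helland. On the structure of partial least squares regression. \emph{Comm. Statist. Simulation Comput.} 17, 1988.
\bibitem{johnstone} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 2001.
\bibitem{kalman} R. E. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.} 82, 1960.
\bibitem{kxz} F. Krzakala, J. Xu and L. Zdeborov\'a. Mutual information in rank-one matrix estimation. \emph{IEEE Information Theory Workshop}, 2016.
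\bibitem{lm} M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. \emph{IEEE CAMSAP}, 2019.
\bibitem{lkz} T. Lesieur, F. Krzakala and L. Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Allerton Conference}, 2015.
\bibitem{li} H. Li, W. Luo, Z. Bai, H. Zhou and Z. Pu. Spectrally-corrected and regularized linear discriminant analysis for spiked covariance model. arXiv:2210.03859.
\bibitem{lolas} P. Lolas. Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.
\bibitem{mz} Q. Mai and H. Zou. Sparse semiparametric discriminant analysis. arXiv:1304.4983.
\bibitem{miolane} L. Miolane. Phase transitions in spiked matrix estimation: information-theoretic analysis. arXiv:1806.04343.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19, 2008.
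\bibitem{mry} A. Montanari, F. Ruan and J. Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.
\bibitem{pwbm} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{rao} R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 1962.
\bibitem{ska} H. Sifaou, A. Kammoun and M.-S. Alouini. High-dimensional linear discriminant analysis classifier for spiked covariance model. \emph{J. Mach. Learn. Res.} 21(112), 2020.
\bibitem{talagrand} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
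\bibitem{wj} C. Wang and B. Jiang. On the dimension effect of regularized linear discriminant analysis. arXiv:1710.03136.
\bibitem{zflh} Y. Zhang, Y. Fan, W. Luo and J. Hu. Transfer learning for linear discriminant analysis with a shared classification signal. arXiv:2607.06936.
\end{thebibliography}

\end{document}
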